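\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The State Dimension of Derivative-Free Sliding-Mode Control with Optimal-Order Noise Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manipulator that picks up and releases payloads must compensate an unknown load with bounded torque and without chattering. For Lipschitz loads, the super-twisting algorithm does this with one state per joint, and its torque error has the optimal order in the noise level. This paper determines how many states are needed once the bound on the load derivative is dropped. The plant is the first-order sliding dynamics of an $n$-joint Euler--Lagrange system with unknown inertia and a load strictly inside the actuator limits. The controller is any finite-dimensional Filippov system driven by the noisy sliding variable. Its torque error must be within a factor $\Lambda$ of the optimal order, for every noise bound in $[N_*,1]$, whenever the recent load obeys a given concave modulus of continuity. This requirement includes recovery after load steps. For $\Lambda$ above a plant-dependent constant, the least number of states lies between $B/8-n-2$ and $4n(B+1)$, where $B$ is an explicit count of scales of the modulus. For H\"older exponent $\gamma$,
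\[
B=\Big\lfloor \frac{\min\{\gamma,1-\gamma\}}{1+\gamma}\,\frac{\log(1/N_*)}{\log\Lambda}\Big\rfloor .
\]
The dimension stays bounded as $N_*\to0$ if and only if the modulus is Lipschitz. The upper bound comes from a bank of lags and super-twisting filters, and the lower bound from a homological counting argument.
\end{abstract}

\noindent\textbf{Keywords:} Euler--Lagrange systems, super-twisting control, actuator saturation, measurement noise, controller order

\section{INTRODUCTION}
\label{introduction}
Trajectory tracking under a changing payload reduces to holding a sliding variable $s$ of an uncertain Euler--Lagrange (EL) system at zero against a lumped load $f$. A relay does this for bounded loads, but under arbitrarily small measurement noise its torque $u$ can stay far from $f$. The merit of the super-twisting algorithm (STA) \cite{Levant93,Levant98} is that it also keeps $u-f$ small. For Lipschitz loads and noise of size $N$, this error is $O(\sqrt N)$, which is the best possible order. One integrator achieves it at all noise levels, without knowing $N$.

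Kashyap and Keshavan \cite{KK} observe that payload handling violates the bound on $\dot f$, and they call for a derivative-free STA. Their design uses the continuous integral term of \cite{Mei}, a barrier gain and resets, and aims at a prescribed bound on $s$. It does not address $u-f$. This leaves open whether a controller of comparable size can drop the derivative bound and retain the accuracy that distinguishes the STA from a relay.

\begin{table}[t]
\centering
\caption{Qualitative comparison. A dash marks a feature not compared here. The count $B$ is defined in Section~\ref{sec:feas}.}
\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Scheme & Loads & Multivar. & Input sat. & Memory & Lower bound\\
\hline\hline
STA \cite{Levant93,Levant98} & Lipschitz & No & No & 1 state & No\\\hline
Conditioned STA \cite{SR} & Lipschitz & No & Yes & 1 state & No\\\hline
Multivariable STA \cite{Moreno22} & Lipschitz & Yes & No & $n$ states & No\\\hline
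Fractional design \cite{MV} & H\"older & -- & -- & fractional integral & No\\\hline
Derivative-free STA \cite{KK} & bounded & Yes & Yes & $O(n)$, with resets & No\\\hline\hline
This paper & concave modulus & Yes & Yes & $\le 4n(B+1)$ & $B/8-n-2$\\\hline
\end{tabular}
\label{tab}
\end{table}

Table~\ref{tab} summarizes the closest designs. Saturated and multivariable versions of the STA \cite{SR,Moreno22} keep the derivative bound. Fractional-order controllers have been proposed for H\"older loads \cite{MV}, but a fractional integral has no finite-dimensional realization. Its usual approximations spend a fixed number of states per decade of frequency \cite{Oustaloup}, which leaves open whether a nonlinear controller could use far fewer. The optimal differentiators of \cite{SH23,SH26} assume a bounded higher derivative and operate on the signal history. To our knowledge, no lower bound on the order of nonlinear controllers has been published for this problem. The contributions are as follows.

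\begin{enumerate}
\item \emph{A lower bound for all Filippov controllers.} Suppose the torque error is within a factor $\Lambda$ of the optimal order, for all noise bounds in $[N_*,1]$, whenever the recent load obeys the modulus $\omega$. For $\Lambda$ above a plant-dependent constant, the controller then has at least $B/8-n-2$ states (Theorem~\ref{thm:lower}). It may be discontinuous, adaptive and time-varying. State-triggered resets are not covered.

\item \emph{A design of the same order.} An explicit saturated controller with at most $4n(B+1)$ states meets this specification after a prescribed time (Theorem~\ref{thm:upper}). It needs a positive torque margin, enough time for the reaching phase, and bounds on the inertia and its rate of change.

\item \emph{The price of dropping the derivative bound.} For fixed $n$ and large fixed $\Lambda$, the least number of states is bounded for Lipschitz loads. It is $\Theta(\log\log(1/N_*))$ for log-Lipschitz loads, and $\Theta(\log(1/N_*))$ for every H\"older exponent in $(0,1)$.

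\item \emph{An obstruction without rate or recovery requirements.} A finite-dimensional Filippov controller that is exact for all loads with a given non-Lipschitz modulus makes a torque error of fixed size under arbitrarily small noise (Theorem~\ref{thm:exact}).
\end{enumerate}

Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:main} gives the design and the proofs. Section~\ref{sec:disc} discusses consequences and scope, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notations, Definitions and Lemmas}
We write $|\cdot|$ for the maximum norm, $\norm{\cdot}$ for the Euclidean norm and $e_1$ for the first basis vector. For scalars, $\lceil\xi\rfloor^{1/2}=|\xi|^{1/2}\operatorname{sign}\xi$, and $\Sign$ is the sign function with $\Sign 0=[-1,1]$. The map $\sat_r$ clips each component to $[-r,r]$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Put
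\[
L(h)=\omega(h)/h,\qquad \rho(h)=h\,\omega(h),\qquad \E(N)=\omega(\rho^{-1}(N)).
\]
By concavity, $L$ is nonincreasing. Hence, for $a\ge1$,
\begin{equation}\label{scaling}
\rho(ah)\le a^2\rho(h),\qquad \E(aN)\le a\,\E(N),\qquad \rho'\le2\omega\ \text{ a.e.}
\end{equation}
For $\omega(h)=h^\gamma$ we have $\E(N)=N^{\gamma/(1+\gamma)}$.

\emph{Definition 1:} A load $f$ is \emph{regular at} $t\ge1$ if $|f(t)-f(t-\delta)|\le\omega(\delta)$ for $0\le\delta\le1$.

A load with modulus of continuity $\omega$ is regular at all such times. If a step of height $a$ is added to a load with modulus $\omega/2$, the sum is regular again once the elapsed time $\delta$ satisfies $\omega(\delta)\ge2a$ or $\delta>1$.

The next two lemmas collect standard results. Throughout, $H_j$ denotes \v Cech homology with rational coefficients, and a set is \emph{acyclic} if it has the homology of a point.

\emph{Lemma 1 \cite{ES,HW,Gorniewicz}:} On compact metric pairs the following hold.
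\begin{enumerate}
\item[(a)] $H_j$ is homotopy invariant, triples give exact sequences, and inclusion induces an isomorphism $H_j(K,K\cap A)\cong H_j(K\cup A,A)$ (excision).
\item[(b)] For closed $P,Q\subset X$ there is a natural exact Mayer--Vietoris sequence
\[
H_{j+1}(X,P)\oplus H_{j+1}(X,Q)\to H_{j+1}(X,P\cup Q)\xrightarrow{\partial}H_j(X,P\cap Q)\to H_j(X,P)\oplus H_j(X,Q).
\]
\item[(c)] $H_j(K,A)=0$ if $K\subset\R^p$ and $j>p$.
\item[(d)] The homology of a decreasing intersection of pairs is the inverse limit of their homologies.
\item[(e)] (Vietoris--Begle) A continuous surjection $\pi:X\to K$ with acyclic fibres induces isomorphisms $H_j(X,\pi^{-1}A)\cong H_j(K,A)$.
\end{enumerate}

\emph{Lemma 2 \cite{Filippov,AC,Gorniewicz}:} Consider, on a compact time interval, a differential inclusion without finite escape whose right-hand side is upper semicontinuous with nonempty compact convex values.
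\begin{enumerate}
\item[(a)] The solutions starting in a compact set form a compact set in the uniform norm. Those starting at one point form an acyclic set.
\item[(b)] Every uniform neighbourhood of the graph of the right-hand side contains the graph of a locally Lipschitz function. As the neighbourhood shrinks, the solutions of such approximating equations approach the solution set of the inclusion, uniformly for initial points in a compact set.
\end{enumerate}

\subsection{Problem Statement}
Consider the EL system
\begin{equation}\label{EL}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u,\qquad u\in\mathcal U=\prod_{i=1}^n[-\ol u_i,\ol u_i].
\end{equation}
As in \cite{KK}, let $e=q-q_r$ and $s=\dot e+\Gamma e$, with $\Gamma$ symmetric positive definite. Along any motion,
\begin{equation}\label{plant}
M(t)\dot s+\tfrac12\dot M(t)s=u-f(t),
\end{equation}
where $f=M(\ddot q_r-\Gamma\dot e)+C\dot q+G+F+d-\frac12\dot Ms$ is the lumped load. The theorems concern \eqref{plant}, with $M$ and $f$ treated as unknown signals. Section~\ref{sec:scope} returns to \eqref{EL}.

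\emph{Assumption 1:} $M(t)$ is symmetric and Lipschitz, with $0<\ul MI\le M(t)\le\ol MI$ and $\norm{\dot M}\le\ell$.

\emph{Assumption 2:} $f$ is measurable and $|f_i(t)|\le\ol u_i-\mu$, for a margin $0<\mu<\min_i\ol u_i$.

\emph{Assumption 3:} $\norm{s(0)}\le s^*$, and the prescribed time satisfies $t_c\ge1+2\ol Ms^*/\mu$.

We call $n,\ul M,\ol M,\ell,\ol u,\mu$ the \emph{plant data}, and put $U=\max_i\ol u_i$ and $\kappa=\ol M/\ul M$. The map $\sat$ is the projection onto $\mathcal U$. The measurement is $y=s+\nu$, where $\nu$ is measurable and $|\nu|\le N\le1$. The bound $N$ is unknown to the controller. The unit window in Definition 1 and the normalizations $\omega(1)=1$ and $N\le1$ only fix the units of time, torque and $s$.

\emph{Definition 2:} A \emph{controller with $m$ states} is an inclusion
\begin{equation}\label{ctrl}
(\dot x,u)\in\Phi(t,x,y),\qquad x(0)=x_0\in\R^m,
\end{equation}
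where $\Phi$ is upper semicontinuous with nonempty compact convex values in $\R^m\times\mathcal U$. From any initial state, no solution may escape in finite time while $y$ stays bounded.

\emph{Definition 3:} Let $0<N_*<1$. A controller is \emph{$\Lambda$-accurate} if, under Assumptions 1--3, for every $N\in[N_*,1]$ and every noise with $|\nu|\le N$, every closed-loop solution satisfies
\begin{equation}\label{spec}
|u(t)-f(t)|\le\Lambda\,\E(N)\quad\text{for almost every $t\ge t_c$ at which $f$ is regular.}
\end{equation}

The objective is to find the least number $m^*$ of states of a $\Lambda$-accurate controller.

\section{Main Result}
\label{sec:main}
This section proves that, for all $\Lambda\ge\Lambda_0$,
\begin{equation}\label{main}
\tfrac18B(\Lambda)-n-2\ \le\ m^*\ \le\ 4n\,\big(B(\Lambda)+1\big).
\end{equation}
The constant $\Lambda_0$ depends only on the plant data, and $B$ is defined below.

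\subsection{Feasibility Analysis}
\label{sec:feas}
All lower bounds use the plant $M\equiv\ol MI$, $s(0)=0$, and the following observation. Suppose $(x,u,y)$ is a noise-free solution for a load $\tilde f$. Then it is also a solution for any other load $f$, with the noise
\begin{equation}\label{swap}
\nu(t)=\ol M^{\,-1}\int_0^t(f-\tilde f)\,dt'.
\end{equation}
The classical argument of \cite{Levant98} now shows that $\E(N)$ is the right benchmark.

\emph{Lemma 3:} Let $c=\frac12\min\{1,\ol M,\ol u_1-\mu\}$. No controller satisfies \eqref{spec} with $\Lambda<c/2$, even for a single known $N\in(0,1]$.

\emph{Proof:} Write $N=\rho(h)$ and take a noise-free solution for the zero load. The loads $\pm c\,\omega(h)\cos(t/h)e_1$ satisfy Assumption 2 and have modulus $\omega$. By \eqref{swap}, both produce the same $u$ under noise at most $N$. Wherever $|\cos(t/h)|\ge\frac12$, one of the two errors is at least $c\,\E(N)/2$. \hfill$\square$

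Let $h_*=\rho^{-1}(N_*)$. For $\lambda>1$, call a sequence $h_0>h_1>\cdots$ a \emph{$\lambda$-chain} if
\begin{equation}\label{chain}
\omega(h_j)\le\omega(h_{j-1})/\lambda\qquad\text{and}\qquad L(h_j)\ge\lambda L(h_{j-1})
\end{equation}
for every $j\ge1$. Each link thus lowers the amplitude and raises the slope by a factor of at least $\lambda$. Such sequences are familiar in approximation and interpolation theory \cite{Oskolkov,BK}.

\emph{Definition 4:} $B(\lambda)$ is the largest number of links of a $\lambda$-chain contained in $[h_*,1]$.

Keeping every second term of a chain shows that
\begin{equation}\label{half}
B(\sqrt\Lambda)\le2B(\Lambda)+1.
\end{equation}

\subsection{Multiscale Super-Twisting Control Design}
While $s$ is small, \eqref{plant} shows that local averages of $u$ are close to those of $f$, whatever the inertia. We therefore estimate $f$ by filtering the applied torque. Two scalar filters are used, both started at zero. They are the lag of the equivalent-control method \cite{Utkin} and the super-twisting filter \cite{Levant98,LY}:
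\begin{align}
\tau\dot w&=u-w,\label{lag}\\
\dot\xi&=u-w-\sqrt{k_0L_0}\,\lceil\xi\rfloor^{1/2},\qquad \dot w\in k_0L_0\Sign\xi.\label{stf}
\end{align}
For negative times we set $u=0$ and keep the filters at rest.

\emph{Lemma 4:} There is an absolute constant $k_0\ge5$ with the following property. Let $u$ be bounded and measurable, let $a\in\R$, and put $I(\delta)=\int_{t-\delta}^t(u-a)\,dt'$.
\begin{enumerate}
\item[(a)] If $|I(\delta)|\le c\,\rho(\tau+\delta)$ for all $\delta\ge0$, then \eqref{lag} gives $|w(t)-a|\le5c\,\omega(\tau)$.
\item[(b)] If $h>0$ and $|I(\delta)|\le L_0(h+\delta)^2$ for all $\delta\ge0$, then \eqref{stf} gives $|w(t)-a|\le k_0L_0h$.
\end{enumerate}

\emph{Proof:} (a) Integration by parts gives $w(t)-a=\int_0^\infty\tau^{-2}e^{-\delta/\tau}I(\delta)\,d\delta$. Now use \eqref{scaling} and $\int_0^\infty(1+r)^2e^{-r}dr=5$.

(b) Put $\eta(t')=-I(t-t')/(k_0L_0)$, $\zeta_1=\xi/(k_0L_0)-\eta$ and $\zeta_2=(a-w)/(k_0L_0)$. Then
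\[
\dot\zeta_1=\zeta_2-\lceil\zeta_1+\eta\rfloor^{1/2},\qquad\dot\zeta_2\in-\Sign(\zeta_1+\eta).
\]
Let $[\zeta]=\max\{|\zeta_1|^{1/2},|\zeta_2|\}$. For $\eta=0$ this is the unperturbed STA, so all solutions with $[\zeta(0)]\le1$ vanish by some common time $T\ge1$ \cite{MO}. As $\sup|\eta|\to0$, perturbed solutions accumulate only at unperturbed ones \cite{Filippov}. Hence there is $\epsilon\in(0,1]$ such that the following holds for $r=1$, and by homogeneity for all $r>0$:

\smallskip
\noindent$(*)$ If $|\eta|\le\epsilon r^2$ on an interval of length $Tr$ and $[\zeta]\le r$ at its start, then $[\zeta]\le r/2$ at its end.
\smallskip

Set $k_0=16T^2/\epsilon$. For $\delta\ge h$ we have $|\eta|\le4\delta^2/k_0=\epsilon(\delta/2T)^2$ on $[t-\delta,t]$. By $(*)$, the bound $[\zeta(t-\delta)]\le\delta/2T$ therefore passes from $\delta$ to $\delta/2$. It holds for $\delta=2^ih$ with $i$ large, because then $\zeta_1=-\eta$ and $\zeta_2=a/(k_0L_0)$. So it holds for $\delta=h/2$. One more application of $(*)$, with $r=h/2T$, gives $|\zeta_2(t)|\le h$. \hfill$\square$

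The design uses the following constants, which depend only on the plant data:
\begin{gather*}
c_0=\frac{32nU}{\mu},\qquad \theta=\min\Big\{1,\frac{\mu}{4c_0\ol M}\Big\},\qquad c_1=1+2U+(4\ol M+\ell)\sqrt\kappa\,c_0\theta,\\
c_2=k_0c_1,\qquad c_3=12c_2(2+\sqrt\kappa\,c_0)/\theta .
\end{gather*}

Fix $\lambda\ge2$ and put $h_0=1$. Given $h_{j-1}$, let $h_j$ be the largest point of $[h_*,h_{j-1}]$ satisfying \eqref{chain}. When there is none, set $J=j$ and $h_J=h_*$, and stop. Then $J\le B(\lambda)+1$. By maximality, or by the stopping rule, each block $[h_j,h_{j-1}]$ is of at least one of two kinds.
\begin{itemize}
\item If $L(h_j)\le\lambda L(h_{j-1})$, let $w_j\in\R^n$ be the output of \eqref{stf} with $L_0=c_1L(h_j)$, applied to each component of $u$.
\item Otherwise $\omega(h_{j-1})\le\lambda\omega(h_j)$, and $w_j$ is the output of \eqref{lag} with $\tau=h_{j-1}$.
\end{itemize}
Each finer estimate may correct the coarser one only by a limited amount. This is a continuous form of the selection rule of Lepski \cite{Lepski,GN}:
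\begin{equation}\label{clip}
v_1=w_1,\qquad v_j=v_{j-1}+\sat_{r_j}(w_j-v_{j-1}),\qquad r_j=2c_2\lambda\,\omega(h_{j-1}),\qquad v=\sat(v_J).
\end{equation}
The control law is
\begin{equation}\label{law}
u=\sat\big(v-\phi(y)\big),\qquad \phi(y)_i=k\,\E(|y_i|/\theta)\operatorname{sign}y_i,\qquad k=12c_2\lambda .
\end{equation}
This is a controller in the sense of Definition 2, with at most $2nJ$ states. Its output is a continuous function of its state and of $y$.

\emph{Lemma 5:} Let $a\in\mathcal U$ and $h\in[h_*,1]$, and suppose that
\begin{equation}\label{avg}
\Big|\int_{t-\delta}^t(u-a)\,dt'\Big|\le c_1\rho(h+\delta)\qquad\text{for all }\delta\ge0.
\end{equation}
Then $|v(t)-a|\le5c_2\lambda\,\omega(h)$.

\emph{Proof:} Let $h\in[h_j,h_{j-1}]$. For $i\le j$ put $h'=\max\{h,h_i\}\le h_{i-1}$. We claim that
\begin{equation}\label{blockerr}
|w_i(t)-a|\le c_2\lambda\,\omega(h').
\end{equation}
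For a lag, Lemma 4(a) gives the bound $5c_1\omega(h_{i-1})\le c_2\lambda\omega(h_i)$. For a super-twisting filter, $\rho(h+\delta)\le L(h_i)(h'+\delta)^2$. Lemma 4(b) then gives the bound $c_2L(h_i)h'\le c_2\lambda L(h')h'$. This proves \eqref{blockerr}.

It follows that $|w_i-w_{i-1}|\le r_i$ for $2\le i\le j$, so $v_j=w_j$. Moreover, by \eqref{chain},
\[
|v_J-v_j|\le\sum_{i>j}r_i\le4c_2\lambda\,\omega(h_j).
\]
Projection onto $\mathcal U$ does not increase the error. \hfill$\square$

\subsection{Stability Analysis}
\begin{theorem}\label{thm:upper}
Let Assumptions 1--3 hold, and let $|\nu|\le N$ with $N\in[N_*,1]$. Under \eqref{law}, every solution satisfies
\[
\norm{s(t)}\le\sqrt\kappa\,c_0N,\qquad |u(t)-f(t)|\le c_3\lambda\,\E(N)
\]
at every $t\ge t_c$ at which $f$ is regular. Consequently, $m^*\le4n(B(\Lambda)+1)$ for all $\Lambda\ge c_3^2$.
\end{theorem}

\emph{Proof:} Let $V=(s^\top Ms/\ol M)^{1/2}$. Then $V\le\norm s\le\sqrt\kappa V$, and \eqref{plant} gives $\ol MV\dot V=s^\top(u-f)$.

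\emph{Step 1: a decay estimate.} Suppose that at some instant, for some $\sigma>0$,
\begin{equation}\label{hyp}
|v-f|\le a:=k\omega(\sigma)/2,\qquad |\nu|\le r:=\theta\rho(\sigma).
\end{equation}
Put $b=\min\{a,\mu\}$. If $|s_i|\ge2r$, then $y_i$ has the sign of $s_i$ and $|\phi(y)_i|\ge2a$. By Assumption 2, $s_i(u_i-f_i)\le-b|s_i|$, whether or not this channel saturates.

If $|s_i|<2r$, then $|y_i|\le3r$, so $|\phi(y)_i|\le6a$ by \eqref{scaling}. Hence $|u_i-f_i|\le\min\{7a,2U-\mu\}$, and
\[
s_i(u_i-f_i)+b|s_i|\le2r\min\{8a,2U\}\le16rbU/\mu.
\]
Summing over $i$ gives $s^\top(u-f)\le-b(\norm s-c_0r/2)$. Since $k\ge4U$, we have $b\ge\mu\min\{1,\omega(\sigma)\}$. Thus, at almost every instant at which \eqref{hyp} holds,
\begin{equation}\label{decay}
V\ge c_0\theta\rho(\sigma)\quad\Longrightarrow\quad\dot V\le-\frac{\mu\min\{1,\omega(\sigma)\}}{2\ol M}.
\end{equation}

\emph{Step 2: the reaching phase.} Choose $\sigma\ge1$ with $\theta\rho(\sigma)=\max\{\theta,N\}$. Then \eqref{hyp} always holds, because $|v-f|\le2U$. By \eqref{decay},
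\begin{equation}\label{reach}
V(t)\le\max\big\{s^*-\mu t/(2\ol M),\ c_0\theta,\ c_0N\big\}\qquad(t\ge0).
\end{equation}
If $N\ge\theta$, both error bounds follow, since $\E(N)\ge N\ge\theta$ and $|u-f|\le2U$.

\emph{Step 3: passing to small scales.} Let $N<\theta$, and let $f$ be regular at $t\ge t_c$. Put $h=\rho^{-1}(N/\theta)\in[h_*,1)$. On $[t-1,t]$ define
\[
\sigma(t')=\min\{1,h+t-t'\},\qquad W(t')=c_0\theta\rho(\sigma(t')).
\]
By \eqref{reach} and Assumption 3, $V(t-1)\le W(t-1)$. Let $[t-1,t_1]$ be the largest initial subinterval of $[t-1,t]$ on which $V\le2W$.

We verify \eqref{hyp}, with $\sigma=\sigma(t')$, at each $t'\in[t-1,t_1]$. The noise bound holds because $\sigma\ge h$. The bound on $v-f$ is immediate if $\sigma=1$, so let $\sigma<1$. We check \eqref{avg} at time $t'$, with value $f(t)$ and scale $\sigma$.

If $\sigma+\delta\ge1$, the integral in \eqref{avg} is at most $2U\delta\le2U\rho(\sigma+\delta)$. If $\sigma+\delta<1$, then $[t'-\delta,t']\subset[t-1,t_1]$. On this interval,
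\[
\norm s\le2\sqrt\kappa\,c_0\theta\rho(\sigma+\delta),\qquad |f-f(t)|\le\omega(\sigma+\delta).
\]
Integrating the identity $u-f=\frac{d}{dt}(Ms)-\frac12\dot Ms$ gives \eqref{avg}, by the choice of $c_1$. Lemma 5 now yields
\[
|v(t')-f(t')|\le(5c_2\lambda+1)\,\omega(\sigma)\le k\omega(\sigma)/2 ,
\]
which is \eqref{hyp}.

By \eqref{scaling} and the choice of $\theta$, we have $\dot W\ge-2c_0\theta\omega(\sigma)\ge-\mu\omega(\sigma)/(2\ol M)$. So \eqref{decay} shows that $V-W$ cannot increase while it is positive. Therefore $V\le W$ on $[t-1,t_1]$, and continuity forces $t_1=t$.

At time $t$ we obtain $\norm s\le\sqrt\kappa\,c_0N$. By \eqref{scaling},
\[
|u-f|\le|v-f|+|\phi(y)|\le k(2+\sqrt\kappa\,c_0)\,\E(N/\theta)\le c_3\lambda\,\E(N).
\]
Finally, for $\Lambda\ge c_3^2$ take $\lambda=\sqrt\Lambda$. The controller is then $\Lambda$-accurate, and by \eqref{half} it has at most $4n(B(\Lambda)+1)$ states. \hfill$\square$

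\emph{Remark 1:} Estimate \eqref{reach} needs no regularity of $f$, and the proof allows any smaller $\theta>0$ at the cost of a larger $c_3$. Without noise, the objective $\norm s<\varepsilon$ for $t\ge t_c$ of \cite{KK} is thus met with constant gains, even during load steps.

\emph{Remark 2:} For $\omega(h)=h$ there is a single block, and the controller does not depend on $N_*$. Letting $N_*\to0$ shows that, without noise, $s(t)=0$ and $u(t)=f(t)$ at every regular $t\ge t_c$.

\subsection{Lower Bound on the Number of States}
A load may legitimately rise quickly for a short time, and the controller must follow it. Many such rises in succession can be imitated by small noise, and then the controller must not follow. It must therefore count rises, separately at each time scale. The next lemma shows that continuous dynamics cannot merge these counters.

Fix integers $R_1,\dots,R_J\ge1$. A \emph{letter} is a number in $[0,1]$. Define sets of words by downward recursion. The set $\mathcal W_{J+1}$ contains only the empty word. A \emph{round of level $j$} is a letter followed by a word of $\mathcal W_{j+1}$. A word of $\mathcal W_j$ consists of $R_j$ rounds of level $j$. A round is \emph{idle} if its first letter is $0$ and \emph{full} if that letter is $1$. Its other letters are arbitrary.

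A \emph{quiet prefix of type} $(r_1,\dots,r_j)$, where $0\le r_i<R_i$, is built as follows. For $i=1,\dots,j$ in turn, write $r_i$ idle rounds of level $i$ and then one arbitrary letter. The result is an initial segment of a word of $\mathcal W_1$, in which it is followed by a word of $\mathcal W_{j+1}$. For $j=0$ it is empty.

Let $D\subset\R^p$ be a closed ball and $z_0\in D$. Words are read starting from the state $z_0$. The letter in position $i$ acts through a continuous map $\Psi_i:D\times[0,1]\to D$.

\emph{Lemma 6:} Suppose that for every $0\le j<J$ and every type $(r_1,\dots,r_j)$, the following two sets are disjoint:
\begin{itemize}
\item the states reached by a quiet prefix of this type followed by $R_{j+1}$ idle rounds of level $j+1$;
\item the states reached by a quiet prefix of this type followed by $R_{j+1}$ full rounds of level $j+1$.
\end{itemize}
Then $p\ge J$.

\emph{Proof:} We prove the following for $j=0,\dots,J$.

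\smallskip
\noindent$(P_j)$ There are compact sets $A\subset K$, with all points of $K$ reached by quiet prefixes of one type $(r_1,\dots,r_j)$, and a class $c\in H_j(K,A)$, such that the all-zero word of $\mathcal W_{j+1}$ maps $c$ to a nonzero class in $H_j(D,A^+)$. Here $A^+$ is the set of states reached from $A$ by words of $\mathcal W_{j+1}$.
\smallskip

Statement $(P_0)$ holds with $K=\{z_0\}$ and $A=\emptyset$. Statement $(P_J)$ implies $p\ge J$ by Lemma 1(c). Assume $(P_j)$ with $j<J$, and write $R=R_{j+1}$. All rounds below have level $j+1$.

Let $A_r$ be the set reached from $A$ by $r$ arbitrary rounds. Let $c^{(r)}\in H_j(D,A_r)$ be the image of $c$ under $r$ all-zero rounds. Then $A_R=A^+$ and $c^{(R)}\ne0$. Put $K_0=K$. Let $K_r^{0}$ and $K_r^{1}$ be the sets reached from $K_r$ by one idle round and by one full round, respectively, and put
\[
K_{r+1}=K_r^0\cap K_r^1 .
\]
All these sets are compact. Each point of $K_r$ is reached from $K$ by $r$ idle rounds, and also by $r$ full rounds. By hypothesis, $K_R=\emptyset$.

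Say that $K_r$ \emph{carries} $c^{(r)}$ if $c^{(r)}$ lies in the image of $H_j(K_r,K_r\cap A_r)$. This is true for $r=0$ and false for $r=R$. Choose $r<R$ such that it is true for $r$, through a class $\alpha\in H_j(K_r,K_r\cap A_r)$, and false for $r+1$. Put
\[
P=K_r^0\cup A_{r+1},\qquad Q=K_r^1\cup A_{r+1},\qquad\text{so that}\quad P\cap Q=K_{r+1}\cup A_{r+1}.
\]
By excision and the exact sequence of $(D,P\cap Q,A_{r+1})$, the image $\bar c$ of $c^{(r+1)}$ in $H_j(D,P\cap Q)$ is nonzero.

Let $X=K_r\times[0,1]$, and for $b=0,1$ let
\[
X_b=(K_r\times\{b\})\cup\big((K_r\cap A_r)\times[0,1]\big).
\]
Both $X$ and $X_b$ deformation retract onto $K_r\times\{b\}$, so $H_*(X,X_b)=0$. By Lemma 1(b), the map
\[
\partial:H_{j+1}(X,X_0\cup X_1)\to H_j(X,X_0\cap X_1)
\]
is an isomorphism. Let $\tilde\alpha$ be the preimage of $\alpha$, where $\alpha$ is placed in $K_r\times\{0\}$.

Let $\Psi:X\to D$ be the action of the first letter of round $r+1$. Let $\Theta$ be $\Psi$ followed by the all-zero word of $\mathcal W_{j+2}$. Then $\Theta(X_0)\subset P$ and $\Theta(X_1)\subset Q$. Naturality gives $\partial\Theta_*\tilde\alpha=\Theta_*\alpha=\bar c\ne0$. Hence $\Theta_*\tilde\alpha\neq0$ in $H_{j+1}(D,P\cup Q)$.

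Now take $K'=\Psi(X)$, $A'=\Psi(X_0\cup X_1)$ and $c'=\Psi_*\tilde\alpha$. The points of $K'$ are reached by quiet prefixes of type $(r_1,\dots,r_j,r)$. Every word of $\mathcal W_{j+2}$ takes $A'$ into $P\cup Q$, that is, $(A')^+\subset P\cup Q$. So the image of $c'$ is already nonzero in $H_{j+1}(D,(A')^+)$. This proves $(P_{j+1})$. \hfill$\square$

\emph{Remark 3:} If all $R_j=1$, Lemma 6 is the classical fact that a continuous map of a $J$-cube into $\R^{J-1}$ identifies points of two opposite faces \cite{HW}. Single-instant dimension arguments also underlie lower bounds in nonlinear approximation \cite{DHM}. Here, however, a large $\Lambda$ lets the controller forget a rise now and then. The induction locates, at each level, a round at which it does not.

\begin{theorem}\label{thm:lower}
Let $\Lambda\ge\max\{96,\ 2304/\ol M,\ (12/(\ol u_1-\mu))^{1/4}\}$. Every $\Lambda$-accurate controller with $m$ states satisfies
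\[
m+n+1\ge\lfloor B(\Lambda)/8\rfloor .
\]
This holds even if \eqref{spec} is required only for $M\equiv\ol MI$ and $s(0)=0$.
\end{theorem}

\emph{Proof:} Let $J=\lfloor B(\Lambda)/8\rfloor$, and assume $J\ge1$. Take a $\Lambda$-chain $h_0>\dots>h_{8J}$ in $[h_*,1]$.

\emph{Step 1: the test loads.} Put $g_j=h_{8j-3}$ for $1\le j\le J$. By continuity, there is $d_j\in[h_{8j},g_j]$ with $L(d_j)=\Lambda^3L(g_j)$. Then $\omega(g_1)\le\Lambda^{-5}$, and for $j<J$,
\[
g_{j+1}\le d_j,\qquad\omega(g_{j+1})\le\Lambda^{-5}\omega(d_j).
\]
In particular, $(g_j)$ and $(d_j)$ are both $2$-chains. Define $a_j=\omega(d_j)/8$ and $R_j=\lceil5\Lambda\omega(g_j)/a_j\rceil$. Then
\begin{equation}\label{Rj}
5\Lambda\omega(g_j)\le R_ja_j\le6\Lambda\omega(g_j),\qquad R_jd_j=\frac{8R_ja_j}{L(d_j)}\le\frac{48g_j}{\Lambda^2}.
\end{equation}

Each word defines a continuous nondecreasing load $\varphi(t)e_1$, equal to zero until $t_c$. The first letter $b$ of a round of level $j$ stands for a linear ramp of duration $d_j$ and height $ba_j$. A word of $\mathcal W_j$ has duration $T_j=R_j(d_j+T_{j+1})$ and total rise at most $S_j=R_j(a_j+S_{j+1})$, where $T_{J+1}=S_{J+1}=0$. We claim that
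\begin{equation}\label{ST}
S_{j+1}\le\Lambda^{-3}a_j=d_jL(g_j)/8,\qquad S_j\le12\Lambda\omega(g_j),\qquad T_j\le96g_j/\Lambda^2 .
\end{equation}
For $j=J$ this follows from \eqref{Rj}. If it holds for $j+1$, then $S_{j+1}\le96\Lambda^{-4}a_j\le\Lambda^{-3}a_j$ and $T_{j+1}\le g_{j+1}\le d_j$. Together with \eqref{Rj}, this gives the claim for $j$. Since $S_1\le12\Lambda^{-4}\le\ol u_1-\mu$, all the test loads satisfy Assumption 2.

\emph{Step 2: the load is regular at the end of a quiet prefix.} Write $\omega_h(\delta)=\omega(h)\min\{1,\delta/h\}$. For any $2$-chain $(h_i')$,
\begin{equation}\label{geo}
\sum_i\omega_{h_i'}(\delta)\le4\omega(\delta).
\end{equation}
Indeed, the terms with $h_i'\le\delta$ and those with $h_i'>\delta$ are each dominated by a geometric series with ratio $\frac12$ and first term $\omega(\delta)$.

Consider the rise of $\varphi$ during the last $\delta$ time units of a quiet prefix. The single arbitrary ramp of level $i$ contributes at most $\omega_{d_i}(\delta)/8$. The idle rounds of level $i$ precede that ramp, and each lasts at least $d_i$. So at most $\min\{R_i,\delta/d_i\}$ of them contribute, each at most $S_{i+1}$. By \eqref{Rj} and \eqref{ST}, their total is at most $\omega_{g_i}(\delta)/8$. Summing over $i$ and using \eqref{geo} twice bounds the rise by $\omega(\delta)$.

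The load is therefore regular at the end of the prefix. If it is held constant from then on, it is regular at all later times.

\emph{Step 3: idle and full runs end in different states.} Consider the noise-free loop with state $z=(x,y,\varphi)\in\R^{m+n+1}$. Fix $1\le j\le J$ and a type $(r_1,\dots,r_{j-1})$. All quiet prefixes of this type end at one time $t_1$. Suppose that two solutions reach the same $z$ at time $t_1+T_j$. Let the first be driven by such a prefix and $R_j$ idle rounds, and the second by such a prefix and $R_j$ full rounds.

Let $\varphi^0$ and $\varphi^1$ be their loads at $t_1$. The first load then rises by at most $R_jS_{j+1}$, and the second by at least $R_ja_j$. Since the final loads agree,
\begin{equation}\label{gap}
\varphi^0-\varphi^1\ge R_j(a_j-S_{j+1})\ge\tfrac52\Lambda\,\omega(g_j).
\end{equation}
Continue both by one common solution, with constant load, for a further time $T_j$.

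By \eqref{swap}, each is also a solution for its own load frozen at $t_1$, under noise of size at most
\[
2T_jS_j/\ol M\le2304\,\rho(g_j)/(\Lambda\ol M)\le\rho(g_j).
\]
The frozen loads are regular by Step 2, and $\rho(g_j)\in[N_*,1]$. By \eqref{spec}, almost everywhere on the common continuation, $u_1$ is within $\Lambda\omega(g_j)$ of both $\varphi^0$ and $\varphi^1$. This contradicts \eqref{gap}.

\emph{Step 4: reduction to Lemma 6.} Apply Lemma 2(a), regarding the letters as constant extra states. It shows that Step 3 concerns finitely many pairs of disjoint compact sets. By Lemma 2(b), the corresponding sets remain disjoint when $\Phi$ is replaced by a sufficiently close locally Lipschitz function.

Cut off the resulting vector field in $z$ so that it vanishes near and outside the boundary of a large ball $D\subset\R^{m+n+1}$, without changing any test trajectory. Its flow over each ramp is a continuous map $D\times[0,1]\to D$. With $z_0$ the state at time $t_c$, Lemma 6 gives $m+n+1\ge J$. \hfill$\square$

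Theorems~\ref{thm:upper} and \ref{thm:lower} together prove \eqref{main}.

\subsection{Exact Rejection Without a Recovery Requirement}
The test loads above were irregular at earlier instants, so Theorem~\ref{thm:lower} uses the recovery built into Definition 3. The next result shows that the obstruction to finite dimension persists without recovery and without any prescribed rate in $N$.

\begin{theorem}\label{thm:exact}
Let $L(h)\to\infty$ as $h\to0$, and take $M\equiv\ol MI$ and $s(0)=0$. Let $\mathcal F$ be the set of loads satisfying Assumption 2 and $|f(t)-f(t')|\le\omega(|t-t'|)$ for all $t,t'$. Suppose that a controller \eqref{ctrl} gives $s(t)=0$ for $t\ge t_c$ on every noise-free solution with $f\in\mathcal F$. Then there is $a>0$ with the following property. For every $N>0$, some $f\in\mathcal F$ and some noise with $|\nu|\le N$ admit a solution with $|u-f|\ge a/2$ almost everywhere on an interval after $t_c$.
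\end{theorem}

\emph{Proof:} For $0<\beta<1$, consider the noise-free solutions for loads $\varphi e_1$ with modulus $\beta\omega$ and $|\varphi|\le\beta(\ol u_1-\mu)$. Let $Z_\beta$ be the set of their points $z=(t,x,s,\varphi)$ with $t_c\le t\le t_c+\beta$. These sets are compact, by Lemma 2(a) and the Arzel\`a--Ascoli theorem. They increase with $\beta$, and $s=0$ on each.

Let $d(\beta)$ be the largest degree in which some compact pair in $Z_\beta$ has nonzero homology. By Lemma 1(c), it takes finitely many values. Fix $\beta<\beta'$ with the same value $d$, and write $Z'=Z_{\beta'}$.

Choose a compact pair $(K_0,A)$ in $Z_\beta$ and a nonzero class in $H_d(K_0,A)$. For compact $A\subset K\subset K_0$, the map $H_d(K,A)\to H_d(K_0,A)$ is injective, because $H_{d+1}(K_0,K)=0$. By Lemma 1(d) and Zorn's lemma, there is therefore a minimal $K$ such that the class comes from some $c\in H_d(K,A)$. Clearly $K\ne A$.

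Let $O$ be an open ball that meets $K$ and misses $A$. By minimality and exactness, $c$ has nonzero image in $H_d(K,K\setminus O)$. By excision and $H_{d+1}(Z',K\cup(Z'\setminus O))=0$,
\begin{equation}\label{local}
c\ \text{ has nonzero image in }\ H_d(Z',Z'\setminus O).
\end{equation}

Fix $z_0\in K\setminus A$ and $a>0$ with $4a<\dist(z_0,A)$, where $\dist(z_0,\emptyset)=\infty$. A \emph{ramp solution} is a noise-free solution with $\dot\varphi=R$. The velocities of $(t,x,s)$ are bounded on $Z'$. Hence, for $R$ large, a ramp solution in $Z'$ of duration at most $a/R$ moves by at most $2a$.

Since $L(h)\to\infty$, we can choose an integer $l$ such that $\epsilon=a/(Rl)$ satisfies
\[
R\le(\beta'-\beta)L(\epsilon),\qquad \epsilon\le\beta'-\beta,\qquad R\epsilon\le(\beta'-\beta)(\ol u_1-\mu).
\]
Appending a ramp of duration at most $\epsilon$ to a load with modulus $\beta\omega$ then gives a load with modulus $\beta'\omega$. So every ramp solution starting in $Z_\beta$ stays in $Z'$ for time $\epsilon$.

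Let $\mathcal S$ be the compact set of ramp solutions of duration $\epsilon$ starting in $K$, and let $\pi_\tau$ be evaluation after time $\tau$. By Lemmas 2(a) and 1(e), $c=(\pi_0)_*\tilde c$ for some $\tilde c\in H_d(\mathcal S,\pi_0^{-1}A)$. Take $z\in K$ with $\dist(z,A)>2a$ and a small ball $O$ around $z$. Solutions starting in $A$ avoid $O$, so the maps
\[
\pi_\tau:(\mathcal S,\pi_0^{-1}A)\to(Z',Z'\setminus O),\qquad0\le\tau\le\epsilon,
\]
form a homotopy. By \eqref{local}, $(\pi_\epsilon)_*\tilde c\ne0$, so $\pi_\epsilon(\mathcal S)$ meets $O$. Shrinking $O$ shows that $z$ is the endpoint of a ramp solution of duration $\epsilon$ starting in $K$.

Apply this $l$ times, backwards from $z_0$. Every predecessor is within $2a$ of $z_0$, hence farther than $2a$ from $A$, so each step is justified. We obtain a ramp solution of duration $a/R$ that starts in $Z_\beta$ and stays in $Z'$. Along it $s=0$, so $u_1=\varphi$ almost everywhere.

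Precede this ramp by a solution that reaches its starting point under a load in $\mathcal F$. By \eqref{swap}, the result is also a solution for that load frozen at the start of the ramp, under noise at most $a^2/(2R\ol M)$. Its torque error is at least $a/2$ on the second half of the ramp. Since $R$ can be arbitrarily large, the theorem follows. \hfill$\square$

\section{Results and Discussion}
\label{sec:disc}
\subsection{Quantitative Comparisons}
Table~\ref{tab2} evaluates $B$ directly from \eqref{chain}. In general, $B(\Lambda)$ stays bounded as $N_*\to0$ exactly when $L$ is bounded. By \eqref{main}, the same is true of $m^*$.

\begin{table}[ht]
\centering
\caption{Least number of states for fixed $n$ and $\Lambda\ge\Lambda_0$, as $N_*\to0$. Here $\chi=\min\{\gamma,1-\gamma\}/(1+\gamma)$.}
\begin{tabular}{|l|c|c|c|}
\hline
Loads & $\omega(h)$ for $h\le1$ & $B(\Lambda)$ & $m^*$\\\hline\hline
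Lipschitz & $h$ & $0$ & $\le2n$\\\hline
Log-Lipschitz & $h\log(e/h)$ & $\lfloor\log\log(e/h_*)/\log\Lambda\rfloor$ & $\Theta(\log\log(1/N_*))$\\\hline
H\"older, $0<\gamma<1$ & $h^\gamma$ & $\lfloor\chi\log(1/N_*)/\log\Lambda\rfloor$ & $\Theta(\log(1/N_*))$\\\hline
\end{tabular}
\label{tab2}
\end{table}

\emph{Accuracy for a given order:} For H\"older loads, Theorem~\ref{thm:lower} shows that a $\Lambda$-accurate controller with $m$ states has
\[
\max\{\Lambda,\Lambda_0\}\ \ge\ N_*^{-\chi/(8(m+n+2))}.
\]
Conversely, for $m\ge4n$, Theorem~\ref{thm:upper} achieves $\Lambda=\max\{\Lambda_0,\,2N_*^{-\chi/\lfloor m/(4n)\rfloor}\}$. Every fixed order thus loses a power of the noise range. For fixed $n$ and $\gamma$, the exponent of the unavoidable loss is of order $1/m$.

\emph{Changing the exponents of the STA:} The lower bound depends on the controller only through its number of states. Within Definition 2, it cannot be avoided by the fractional powers used in \cite{KK,Mei}, or by adding a fixed number of adaptive gains.

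\subsection{Scope}
\label{sec:scope}
\emph{Application to manipulators:} In \eqref{EL}, let $M$ be twice continuously differentiable and satisfy the inertia bounds of Assumption 1. Let $C,G,F$ be locally Lipschitz, and let $d$, $q_r$ and the first three derivatives of $q_r$ be bounded. Take $S>\sqrt\kappa\max\{s^*,c_0\theta,c_0N\}$. Suppose that Assumption 2 holds on the region $\norm s\le S$, $\norm e\le S/\lambda_{\min}(\Gamma)$, and that this region contains the initial state.

By \eqref{reach} and $\dot e=-\Gamma e+s$, the motion stays in the region. There $\ddot q$ is bounded, because $u$ is. Hence $M$ and $f-d$ are Lipschitz in time, with constants independent of the gains. Theorem~\ref{thm:upper} then applies, after adding a linear term to the modulus of $d$ and renormalizing.

\emph{Limitations:} The leading constants in \eqref{main} differ by a factor $32n$. For loads that obey the modulus at all times, only the qualitative Theorem~\ref{thm:exact} is proved, and the growth of the least order in that case remains open. Both lower bounds use the continuous dependence provided by Definition 2. They do not apply to state-triggered resets, including those of \cite{KK}, or to controllers with measurements other than $y$. The design constants are conservative, and no experiments are reported.

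\section{Conclusion}
\label{sec:concl}
For the saturated sliding dynamics of an EL system with unknown inertia, optimal-order noise accuracy and recovery after load steps can be achieved without a bound on the load derivative. What the derivative bound provides is a controller of fixed size. Among Filippov controllers, and for $\Lambda\ge\Lambda_0$, the number of states required equals the number of scales $B(\Lambda)$ of the modulus, up to constants depending only on the number of joints. For H\"older loads with exponent below one, this is a fixed number of states per decade of noise level, and a bank of lags and super-twisting filters attains that order.

\end{document}
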